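# The Sharp Complexity of Limited Memory Methods for Quadratic Minimization with Inexact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Limited memory conjugate gradient methods store a few vectors in order to repair the loss of orthogonality caused by errors. We determine what any such repair can achieve in the worst case, in the following model. The objective is a strictly convex quadratic in $n$ variables with condition number at most $\kappa$. Only gradients are available, and each has an adversarial error of at most a fixed fraction $u\in(0,1)$ of its norm. Put $\gamma(u)=\pi/(2\pi-2\arcsin u)$. For fixed $\delta,\eta>0$, and for large $n$ and $\kappa$ with $\log\kappa\le\delta^2(\log n)^2/(300\log\log n)$, we prove that every randomized method that keeps at most $n^{2-\delta}$ bits needs $\kappa^{\gamma(u)-\eta}$ evaluations to halve the gradient norm. A momentum method with $O(\log\kappa)$ vectors needs only $O(\kappa^{\gamma(u)+\eta})$ evaluations, and a method with $O(n^2\log(n\kappa))$ bits needs only $O(n\log\kappa)$. Thus, for $\kappa=n^a$ with any fixed $a>0$, the optimal exponent is exactly $\gamma(u)>1/2$ throughout the range from $n\log^3n$ to $n^{2-\delta}$ bits.

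**Keywords** Limited memory · Conjugate gradient method · Orthogonality · Inexact gradient · Oracle complexity

**Mathematics Subject Classification** 90C60 · 65F10 · 65K05

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx+b^Tx,\tag{1}$$
where $A$ is symmetric and $I\preceq A\preceq\kappa I$. The gradient is $g(x)=Ax+b$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a real or complex matrix $W$, $\operatorname{vol}(W)=\det(W^*W)^{1/2}$. Logarithms are natural unless a base is shown.

In exact arithmetic the conjugate gradient (CG) method [2] has two guarantees. It needs $O(\sqrt\kappa)$ steps, up to logarithmic factors, and it terminates within $n$ steps because its gradients are mutually orthogonal. The second guarantee is the important one for very ill-conditioned problems, and errors destroy it [3].

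Hager and Zhang [4] found that on a small ill-conditioned quadratic CG is far slower than L-BFGS [5], although the two agree in exact arithmetic. They proposed to monitor the gradient against the last $m$ search directions and to restore orthogonality by quasi-Newton steps in their span. Liu, Dai and Liu [1] combined this technique with the subspace minimization approach of Yuan and Stoer [6]. Both papers prove global convergence and report large numerical gains. Neither quantifies what the stored vectors are worth.

Can some use of limited memory bring back finite termination, at least in the weak form of a bound polynomial in $n$ and $\log\kappa$? If not, what is the best possible rate, and how does it depend on $m$? We answer these questions in the standard model of relative errors [7–9], in which an evaluation at $x$ returns a vector $\tilde g$ with
$$\|\tilde g-g(x)\|\le u\|g(x)\|.\tag{2}$$
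Here $u\in(0,1)$ is fixed, and the errors may depend on the earlier evaluation points. Exact function values are not available. Define
$$\gamma(u)=\frac{\pi}{2(\pi-\arcsin u)}\in\left(\tfrac12,1\right).$$
For fixed $\delta,\eta>0$ we prove the following.

(i) Let $n$ and $\kappa$ be large, with $\log\kappa\le\delta^2(\log n)^2/(300\log\log n)$. Then every randomized method with at most $n^{2-\delta}$ bits of memory needs $\kappa^{\gamma(u)-\eta}$ evaluations to halve the gradient norm (Theorem 4.1).

(ii) A method with $O(\log\kappa)$ stored vectors reduces the gradient norm by a factor $\varepsilon$ in $O(\kappa^{\gamma(u)+\eta}\log(1/\varepsilon))$ evaluations (Theorem 3.1).

(iii) A method with $O(n^2\log(n\kappa/\varepsilon))$ bits does so in $O(n\log\kappa+\log(1/\varepsilon))$ evaluations (Theorem 3.2).

The main result is (i). It places no restriction on the form of the method, and its bound can exceed any fixed power of $n$. By (ii), its exponent is exact: for polynomially bounded $\kappa$, storing $n^{1-\delta}$ vectors gives no better exponent than storing $O(\log\kappa)$. By (iii), the obstruction is the lack of memory and not the errors alone.

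The known lower bounds for quadratics with exact products [10–13] allow unlimited memory, so they cannot exceed order $n$. Tradeoffs between memory and evaluations were asked for by Woodworth and Srebro [14]. They were first proved by Marsden et al. [15] for nonsmooth convex functions, where Menart, Nikolov and Shamir [16] obtained $\tilde\Omega(n^2/\sqrt S)$ for randomized methods with $S$ bits. The closest work is that of Blanchard [17], who proved bounds polynomial in the inverse accuracy for feasibility problems with a separation oracle; see also [18]. These hard instances are not quadratic. For linear systems with exact integer data, polynomial time and linear space suffice whatever the condition number [19].

We take from [17] the idea of nested periods with resets, and that of charging the state of the oracle to the memory of the method. Randomly rotated matrices are used in [12, 13] to prove lower bounds for matrix–vector algorithms, and the link between polynomial iterations and potential theory is classical [20]. The new ingredients are Lemma 4.2, which shows that the costs of solving many systems with one sectorial matrix add up except with exponentially small probability, and a quadratic that nests such matrices while losing only constant and logarithmic factors per level.

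The two algorithms use classical components. The first is aggregated momentum [21], with weights that imitate a fractional integrator [22], analyzed by a small gain argument in the spirit of [9]. The second combines space dilation [23] with a Broyden-type update [24].

Section 2 gives the model and the two algorithms, and Sect. 3 analyzes them. The lower bound is proved in Sect. 4. Section 5 contains conclusions.

## 2 The limited memory model and two algorithms

### 2.1 The model

**Assumption 2.1** *(i) $f$ is given by (1), with $I\preceq A\preceq\kappa I$, $\kappa\ge2$ and $\|b\|=1$. (ii) Every evaluation satisfies (2).*

An *$S$-bit method* has a state $s_t\in\{0,1\}^S$, with $s_1$ fixed. In call $t$ it evaluates the gradient at $x_t=\Phi_t(s_t,\omega)$, receives $\tilde g_t$, and sets $s_{t+1}=\Psi_t(s_t,\tilde g_t,\omega)$. The maps $\Phi_t$ and $\Psi_t$ are arbitrary measurable maps, which may depend on $n,\kappa,u,\varepsilon$. The random seed $\omega$ is independent of $f$. The method *reaches accuracy* $\varepsilon\in(0,\frac12]$ in the first call with $\|g(x_t)\|\le\varepsilon$.

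**Remark 1** A method that stores $m$ vectors and $O(m^2)$ scalars in $w$-bit words, with $m\le n$, has $S=O(mnw)$. This covers the methods of [1, 4, 5] when all their information about $f$ comes from (2). For instance, they may use $\frac12x^T(\tilde g+b)$ as an approximate function value. In the hard instances below $b$ is a fixed vector, so knowing it does not help.

### 2.2 Description of the limited memory algorithm

Choose $\beta\in(1,1/\gamma(u))$ and put $\phi=\pi-\beta\pi/2$. Then $\arcsin u<\phi<\pi/2$, so we can choose $h,\Delta\in(0,1)$ with
$$a_0:=\sin\phi-h^{1/\beta}-2\Delta>u(1+2\Delta).\tag{3}$$

Let $N\ge2$ be an integer and $r=1-1/N$. Define $1=p_0>p_1>\cdots$ by $1-rp_i=(1+\Delta)^i/N$, and keep the $O(\log N)$ indices with $p_i\ge0$. Let $\nu$ be the $\mathrm{Beta}(\beta-1,2-\beta)$ distribution, and put $\nu_i=\nu((p_{i+1},p_i])$. These weights sum to one.

**Algorithm 1**

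Step 0. Set $x=0$.

Step 1. Set $x_0=x$, and set $v_i=0$ for all $i$.

Step 2. For $t=0,\dots,N-1$, evaluate $\tilde g_t$ at $x_t$ and set
$$v_i:=p_iv_i+\tilde g_t\quad\text{for all }i,\qquad x_{t+1}=x_t-\frac h\kappa\sum_i\nu_iv_i .$$
Keep the point $x_t$ with the smallest $\|\tilde g_t\|$ seen in this loop.

Step 3. Replace $x$ by that point and go to Step 1.

### 2.3 Description of the full memory algorithm

Let $\bar A=[A/\kappa,\ b]\in\mathbb R^{n\times(n+1)}$. For $z\in\mathbb R^n$ and $z_0\ne0$ we have $\bar A(z,z_0)=z_0\,g(z/(\kappa z_0))$. Hence one evaluation gives a product with $\bar A$ to relative accuracy $u$. The case $z_0=0$ is treated together with rounding in Theorem 3.2.

**Algorithm 2**

Step 0. Set $W=I_{n+1}$, $B=0\in\mathbb R^{n\times(n+1)}$ and $X=C(n\kappa/\varepsilon)^2$, with $C$ a large constant.

Step 1. If $\|W\|\ge X$, take a leading left singular vector $(z,z_0)$ of $W$, evaluate at $z/(\kappa z_0)$ and stop.

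Step 2. Choose a unit vector $v$ with $Bv=0$. Obtain $y$ with $\|y-\bar AWv\|\le u\|\bar AWv\|$.

Step 3. If $\|y\|>1-u$, set $B:=B+\frac12yv^T$ (a correction). Otherwise set $W:=W(I+vv^T)$ (a dilation). Go to Step 1.

## 3 Convergence analysis

In this section, constants may depend on $u$ and $\beta$.

**Lemma 3.1** *For $|\zeta|\le r$,*
$$\sum_i\frac{\nu_i}{1-p_i\zeta}=(1-\zeta)^{1-\beta}(1+\epsilon(\zeta)),\qquad|\epsilon(\zeta)|\le2\Delta .$$
*Moreover, for $0<s\le h$ the function $D_s(\zeta)=(1-\zeta)^\beta+s\zeta(1+\epsilon(\zeta))$ satisfies*
$$|D_s(\zeta)|\ge a_0\max\{s,|1-\zeta|^\beta\}.$$

*Proof* The moments of $\nu$ give $(1-\zeta)^{1-\beta}=\int(1-p\zeta)^{-1}d\nu(p)$. If $p\in(p_{i+1},p_i]$, then $r(p_i-p)\le\Delta(1-rp_i)$, and hence
$$\left|\frac1{1-p_i\zeta}-\frac1{1-p\zeta}\right|\le\frac{\Delta}{|1-p\zeta|}.$$
For fixed $\zeta$, the arguments of $1-p\zeta$, $0\le p\le1$, lie in an interval of length less than $\pi/2$. Therefore $\int|1-p\zeta|^{-1}d\nu\le\sqrt2\,|1-\zeta|^{1-\beta}$, which proves the first claim.

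Put $w=(1-\zeta)^\beta$ and $\mu=\max\{s,|w|\}$. Since $|\arg w|\le\pi-\phi$, we have $|w+s|\ge\mu\sin\phi$. Also,
$$|D_s-w-s|\le s|w|^{1/\beta}+2\Delta s\le(h^{1/\beta}+2\Delta)\mu .$$
The second claim follows. □

**Theorem 3.1** *Let Assumption 2.1 hold, and take $N=\lceil C\kappa^{1/\beta}\rceil$ with $C$ large enough. Then Algorithm 1 reaches accuracy $\varepsilon$ in $O(\kappa^{1/\beta}\log(1/\varepsilon))$ evaluations. It stores $O(\log\kappa)$ vectors and can be implemented with $O(n\log\kappa\,\log(n\kappa/\varepsilon))$ bits. The exponent $1/\beta$ can be taken arbitrarily close to $\gamma(u)$.*

*Proof* Consider one pass through Step 2. Put $g_t=g(x_t)$, and $e_t=\tilde g_t-g_t$ for $t<N$. Continue the recursion formally with $e_t=0$ for $t\ge N$.

Project onto an eigenvector of $A$ with eigenvalue $\lambda$, and put $s=h\lambda/\kappa\in[h/\kappa,h]$. The generating functions $\mathsf g(\zeta)$ and $\mathsf e(\zeta)$ of the projected sequences satisfy
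$$D_s(\zeta)\,\mathsf g(\zeta)=(1-\zeta)^{\beta-1}\mathsf g(0)-s\zeta(1+\epsilon(\zeta))\,\mathsf e(\zeta).$$
By Lemma 3.1, $D_s$ has no zero in $|\zeta|\le r$, and there
$$\left|\frac{s\zeta(1+\epsilon)}{D_s}\right|\le\frac{1+2\Delta}{a_0},\qquad\left|\frac{(1-\zeta)^{\beta-1}}{D_s}\right|^2\le a_0^{-2}\min\{s^{-2/\beta},|1-\zeta|^{-2}\}.$$
The mean of the last bound over $|\zeta|=r$ is $O(s^{-1/\beta})=O(\kappa^{1/\beta})$, uniformly in $N$.

Write $\|g\|_r^2=\sum_{t<N}r^{2t}\|g_t\|^2$, and define $\|e\|_r$ in the same way. Parseval's identity and summation over the eigenvectors give
$$\|g\|_r\le O(\kappa^{1/(2\beta)})\|g_0\|+\frac{1+2\Delta}{a_0}\|e\|_r.\tag{4}$$
Now $\|e\|_r\le u\|g\|_r$, and $r^{2t}\ge1/16$ for $t<N$. By (3),
$$\sum_{t<N}\|g_t\|^2=O(\kappa^{1/\beta})\|g_0\|^2 .$$
For $C$ large, some $t<N$ has $\|g_t\|\le(1-u)\|g_0\|/8$. By (2), the point kept in Step 3 then has gradient norm at most $\|g_0\|/4$.

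Suppose now that each stored quantity is rounded with error at most $\vartheta$. Let $x_t'$ be the points produced by the unrounded recursion from the same vectors $\tilde g_t$. Then $\|x_t-x'_t\|\le2N^2\vartheta$, so
$$\|\tilde g_t-g(x'_t)\|\le u\|g(x_t')\|+4\kappa N^2\vartheta .$$
The argument above, applied to $x'_t$, acquires an additive term $O(\kappa N^{5/2}\vartheta)$ in (4). If $\vartheta$ is a small multiple of $\varepsilon\kappa^{-5}$, every pass that starts with $\|g_0\|>\varepsilon$ still halves the gradient norm. All stored vectors are bounded by a polynomial in $\kappa$, so $O(\log(n\kappa/\varepsilon))$ bits per entry suffice. □

**Theorem 3.2** *Under Assumption 2.1, Algorithm 2 reaches accuracy $\varepsilon$ in $O(n\log\kappa+\log(1/\varepsilon))$ evaluations. It can be implemented with $O(n^2\log(n\kappa/\varepsilon))$ bits.*

*Proof* Put $P=\bar AW$. Initially $\|P\|_F^2=\|P-B\|_F^2\le n+1$.

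The inequality $\|y-Pv\|\le\|Pv\|$ gives $y^TPv\ge\|y\|^2/2$. Since $Bv=0$, a correction decreases $\|P-B\|_F^2$ by
$$y^TPv-\|y\|^2/4\ge(1-u)^2/4 .$$
In a dilation $\|Pv\|\le1$, and both $\|P\|_F^2$ and $\|P-B\|_F^2$ increase by $3\|Pv\|^2\le3$. Hence, when $j$ dilations have been made, $\det W=2^j$, $\|P\|_F^2\le n+1+3j$, and there have been at most $4(n+1+3j)/(1-u)^2$ corrections.

Append a unit null vector of $\bar A$ to $\bar A$ as a last row. The resulting square matrix has determinant of modulus $\det(\bar A\bar A^T)^{1/2}\ge\kappa^{-n}$. Multiplying it by $W$ and using Hadamard's inequality, we get
$$2^j\kappa^{-n}\le(2+3j/n)^{n/2}\|W\|\le2X(2+3j/n)^{n/2}.$$
Thus $j=O(n\log\kappa+\log X)$, which bounds the number of evaluations.

At termination the unit vector $(z,z_0)$ satisfies $\|\bar A(z,z_0)\|\le\|P\|_F/X\le\varepsilon/(4\kappa)$. It follows that $\|z\|\le\varepsilon/4+\kappa|z_0|$, so $|z_0|\ge1/(4\kappa)$. The gradient at $z/(\kappa z_0)$ therefore has norm at most $\varepsilon$.

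The number of steps and the norms of $W$, $P$ and $B$ are bounded by a polynomial in $n\kappa/\varepsilon$, and the singular values of $W$ are at least $1$. Round $W$ and $B$ to multiples of a sufficiently small inverse polynomial $\vartheta$, and replace a vanishing last entry of $Wv$ by $\vartheta$. By induction on the step, the accumulated rounding errors in $\|P\|_F^2$, $\|P-B\|_F^2$, $\log\det W$ and the least singular value of $W$ stay below $1/2$. The additional error in $y$ is at most $2\vartheta$. It preserves $\|y-Pv\|\le\|Pv\|$ in a correction and gives $\|Pv\|\le2$ in a dilation. So only the constants change. □

## 4 The lower bound

Fix $u,\delta\in(0,1)$ and $\eta\in(0,\frac12)$. Choose $\theta\in(0,\arcsin u)$ such that
$$\gamma_0:=\frac{\pi}{2(\pi-\theta)}>\gamma(u)-\frac\eta2 .$$
For a large parameter $\Lambda$, put
$$R=\lfloor\Lambda^{\gamma_0}/\log\Lambda\rfloor,\qquad m=\lceil\Lambda^5\rceil,\qquad\sigma=1/\Lambda .$$

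The proof has two parts. First we construct a random matrix $M$ that is within relative error less than $u$ of a positive definite matrix with condition number $O(\Lambda)$. Solving $k$ systems with $M$ requires $Rk$ products. We then nest $\ell$ such matrices, so that each new product with one of them requires solving a system with the preceding one. The condition numbers multiply, and for a method with limited memory so do the costs.

### 4.1 Polynomials on the boundary of a sector

Define
$$\lambda(\varphi)=1+e^{\mathrm i\theta}(\tan\varphi)^{1/\gamma_0},\qquad\varphi_\Lambda=\arctan\Lambda^{\gamma_0}.$$
For $0\le\varphi\le\varphi_\Lambda$ we have $1\le|\lambda(\varphi)|\le1+\Lambda$ and $0\le\arg\lambda(\varphi)\le\theta$.

**Lemma 4.1** *There is an absolute constant $C_0$ such that every real polynomial $p$ of degree at most $Rk$ with $p(0)=1$ satisfies*
$$\frac1{\varphi_\Lambda}\int_0^{\varphi_\Lambda}\log|p(\lambda(\varphi))|\,d\varphi\ge-C_0k .$$

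*Proof* For $z\ne0$ put
$$h_z(\varphi)=\log|1-\lambda(\varphi)/z|+\log|1-\overline{\lambda(\varphi)}/z| .$$
The function $F(w)=1-(1-w^{1/\gamma_0})/z$ is analytic in $\operatorname{Re}w>0$ and has $F(1)=1$. Also, $F(w)/(1+w)^2$ is bounded there. At $w=\mp\mathrm i\tan\varphi$, the number $1-w^{1/\gamma_0}$ equals $\lambda(\varphi)$ and its conjugate, respectively. The Poisson–Jensen inequality at $w=1$ therefore gives $\int_0^{\pi/2}h_z\,d\varphi\ge0$.

If $|z|>1/2$, then $h_z\le2\log(1+2|\lambda|)$, and hence
$$\int_0^{\varphi_\Lambda}h_z\,d\varphi\ge-\int_{\Lambda^{\gamma_0}}^\infty\frac{2\log(3+2y^{1/\gamma_0})}{1+y^2}\,dy\ge-C\Lambda^{-\gamma_0}\log\Lambda .$$
If $|z|\le1/2$, the same lower bound holds because $h_z\ge0$.

Since $p$ is real, the sum of $h_z$ over its roots is $2\log|p(\lambda(\varphi))|$. It remains to use $\varphi_\Lambda\ge\pi/4$ and the definition of $R$. □

### 4.2 Many linear systems with one random matrix

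Divide $[0,\varphi_\Lambda]$ into $m$ equal intervals $I_j$, and let $\lambda_j$ be the value of $\lambda$ at the left end of $I_j$. Since $|\lambda'|\le4\Lambda^2$ on $[0,\varphi_\Lambda]$,
$$|\lambda(\varphi)-\lambda_j|\le\sigma/R\qquad(\varphi\in I_j).\tag{5}$$
Put $\alpha_j=|\lambda_j|^2/\operatorname{Re}\lambda_j$. Then $|\lambda_j-\alpha_j|\le\alpha_j\sin\theta$ and $1\le\alpha_j\le2\Lambda/\cos\theta$.

Let $d=2mD$, and identify $\mathbb R^d$ with $(\mathbb C^D)^m$. In this subsection a superscript $j$ denotes the $j$th complex block. Let $G_1,\dots,G_m$ be independent $D\times D$ matrices whose entries are independent circular complex Gaussians of variance $1/D$. Let $O$ be an independent Haar distributed real orthogonal matrix. Define the real matrices
$$M=O\Big(\bigoplus_j(\lambda_jI+\sigma G_j)\Big)O^T,\qquad H=O\Big(\bigoplus_j\alpha_jI\Big)O^T .\tag{6}$$

A real standard Gaussian $D\times D$ matrix has norm greater than $2\sqrt D+t$ with probability at most $e^{-t^2/2}$ [25]. So $\max_j\|G_j\|\le4$ except with probability $2me^{-D/4}$. In that case, for all $x$,
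$$\|(M-H)x\|\le(\sin\theta+4/\Lambda)\|Hx\|,\quad\|M\|\le2\Lambda,\quad\|M^{-1}\|\le2,\quad I\preceq H\preceq\frac{2\Lambda}{\cos\theta}I.\tag{7}$$

Put $c_0=e^{-C_0-10}$.

**Lemma 4.2** *Let $T=Rk$ and $D\ge6R^2k$, and let $V\in\mathbb R^{d\times k}$ be a fixed matrix of rank $k$. Suppose that a deterministic procedure adaptively chooses linearly independent vectors $x_1,\dots,x_T$ and receives $y_t=Mx_t$. Put $Y=[y_1,\dots,y_T]$. Then, with probability at least $1-e^{-kd}$,*
$$\operatorname{vol}(V-YB)>c_0^k\operatorname{vol}(V)\qquad\text{for all }B\in\mathbb R^{T\times k}.$$

*Proof* The assertion depends only on the range of $V$, so assume that $V$ has orthonormal columns. Put $\hat x_t=O^Tx_t$ and $\hat y_t=O^Ty_t$, with corresponding matrices $\hat X$ and $\hat Y$. Call a random vector *standard* if its blocks are independent $\mathcal{CN}(0,I/D)$ vectors. A standard vector is isotropic in $\mathbb R^d$.

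*(i) Exposing the randomness.* We expose $O$ and the $G_j$ gradually. At each moment $O^T$ is known on a subspace $\mathcal K$, and each $G_j$ is known on a complex subspace. Given the exposed information, $O$ is uniform among the orthogonal matrices with the known restriction, each $G_j$ is a fresh Gaussian matrix on the complement of its subspace, and these are independent. This remains true whenever we apply $O$, $O^T$ or $G_j$ to a known vector.

If $w\perp\mathcal K$ is a known unit vector, then $O^Tw$ is uniform on the unit sphere of $(O^T\mathcal K)^\perp$. On an enlarged probability space, we may realize $O^Tw$ as the normalized projection onto this subspace of a standard vector that is independent of the past.

Do this first for the columns of $V$. This gives standard vectors $Z=[z_1,\dots,z_k]$ with the same range as $O^TV$. Then, for $t=1,\dots,T$, proceed as follows.

- Choose a unit vector $w\perp\mathcal K$ with $x_t\in\mathcal K+\mathbb Rw$. Expose $O^Tw$ through a standard vector $\xi_t$. Now $\hat x_t$ is known.
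- For each $j$, extend the orthonormal vectors $q_{j1},\dots,q_{j,t-1}\in\mathbb C^D$ by a vector $q_{jt}$ so that their complex span contains $\hat x_t^j$. Expose $\psi_t^j=G_jq_{jt}$. Now $\hat y_t$ is known.
- Expose $y_t=O\hat y_t$.

After step $t$, $O^T\mathcal K$ is the real span of $Z,\xi_1,\dots,\xi_t,\hat y_1,\dots,\hat y_t$. The columns of $Z$, $\Xi=[\xi_t]$ and $\Psi=[\psi_t]$ are independent standard vectors. Moreover,
$$\hat X=ZB_1+\Xi B_2+\hat YB_3,\qquad\hat X^j=Q_jP_j,\qquad\hat Y^j-\lambda_j\hat X^j=\sigma\Psi^jP_j .\tag{8}$$
Here $B_1,B_2,B_3$ are real, $B_3$ is strictly upper triangular, $Q_j=[q_{jt}]$, and $P_j$ is upper triangular.

Almost surely $\det P_j\ne0$. Indeed, suppose that $Z^j,\xi^j_1,\dots,\xi_t^j,\hat y_1^j,\dots,\hat y^j_{t-1}$ are independent over $\mathbb C$. The real coefficient matrix that expresses $\hat x_1,\dots,\hat x_t$ in (8) has full column rank, so $\hat x_1^j,\dots,\hat x_t^j$ are independent over $\mathbb C$. Thus $(P_j)_{tt}\ne0$. Then $\hat y_t^j$ contains a nonzero multiple of the fresh vector $\psi^j_t$. Since $k+2T\le D$, the induction continues.

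*(ii) A determinant identity.* It suffices to bound $\operatorname{vol}(\mathcal R)/\operatorname{vol}(Z)$ from below for all $\mathcal R=Z-\hat YB$ with $B$ real. Define
$$p(\lambda)=\det\begin{pmatrix}I&0&-\lambda B_1\\0&I&-\lambda B_2\\-B&0&I-\lambda B_3\end{pmatrix}.$$
This is a real polynomial of degree at most $T$ with $p(0)=1$. The displayed matrix transforms $[Z^j,\Xi^j,\hat Y^j]$ into $[\mathcal R^j,\Xi^j,\hat Y^j-\lambda\hat X^j]$. When $B=0$ its determinant is $1$ for every $\lambda$. Using this with $\lambda=\lambda_j$, together with (8), we obtain
$$\operatorname{vol}[\mathcal R^j,\Xi^j,\hat Y^j-\lambda\hat X^j]=|p(\lambda)|\,\sigma^T|\det P_j|\operatorname{vol}[Z^j,\Xi^j,\Psi^j].\tag{9}$$

Let $\lambda=\lambda(\varphi)$ with $\varphi\in I_j$. We have $\hat Y^j-\lambda\hat X^j=((\lambda_j-\lambda)Q_j+\sigma\Psi^j)P_j$. By (5) and the Hadamard–Fischer inequality, the left side of (9) is at most
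$$\operatorname{vol}(\mathcal R^j)\,\sigma^T|\det P_j|\prod_t\|\xi_t^j\|\big(\|\psi_t^j\|+1/R\big).$$
Consequently,
$$|p(\lambda(\varphi))|\le F_j\operatorname{vol}(\mathcal R^j)\quad(\varphi\in I_j),\qquad F_j:=\frac{\prod_t\|\xi_t^j\|(\|\psi_t^j\|+1/R)}{\operatorname{vol}[Z^j,\Xi^j,\Psi^j]}.\tag{10}$$
The factor $F_j$ depends only on the standard vectors. The Gaussian perturbation in (6) is what extends the bound from the node $\lambda_j$ to the whole arc. This matters because the degree of $p$ may be far larger than $m$.

*(iii) Averaging over the blocks.* The real Gram matrix of $\mathcal R$ is the average of $\sum_j(\mathcal R^j)^*\mathcal R^j$ and its complex conjugate. Concavity of $\log\det$ therefore gives
$$\frac1m\sum_j\log\operatorname{vol}(\mathcal R^j)\le\log\operatorname{vol}(\mathcal R/\sqrt m).$$
Also, $\log\operatorname{vol}(Z/\sqrt m)\le\|Z\|_F^2/(2m)$. Combining these with (10) and Lemma 4.1 yields
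$$\log\frac{\operatorname{vol}(\mathcal R)}{\operatorname{vol}(Z)}\ge-C_0k-\frac1m\sum_jU_j,\qquad U_j:=\log F_j+\tfrac12\|Z^j\|_F^2 ,\tag{11}$$
simultaneously for all $B$.

*(iv) Large deviations.* The $U_j$ are independent. Separating the lengths of the columns from their directions, we have
$$e^{U_j}=\prod_{i=1}^k\frac{e^{\|z_i^j\|^2/2}}{\|z_i^j\|}\ \prod_{t=1}^T\Big(1+\frac1{R\|\psi_t^j\|}\Big)\prod_{r=1}^{k+2T-1}\beta_r^{-1/2}.$$
All factors are independent. Here $\beta_r\sim\mathrm{Beta}(D-r,r)$ is the squared distance from a uniform unit vector in $\mathbb C^D$ to a subspace of dimension $r$.

We take moments of order $s=D/2$. If $z\sim\mathcal{CN}(0,I/D)$, then $D\|z\|^2$ has the $\mathrm{Gamma}(D,1)$ law. Hence
$$\mathbb E\|z\|^{-s}=D^{D/4}\frac{\Gamma(3D/4)}{\Gamma(D)}\le2^{D/4},\qquad\mathbb E\big[\|z\|^{-s}e^{s\|z\|^2/2}\big]\le(4/3)^D2^{D/4}\le e^D .$$
So the first product has $s$th moment at most $e^{kD}$. By Minkowski's inequality, the second has $s$th moment at most $(1+\sqrt2/R)^{sT}\le e^{kD}$. For $r\le3T\le D/2$,
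$$\mathbb E\beta_r^{-D/4}=\prod_{i=0}^{r-1}\frac{D-r+i}{3D/4-r+i}\le2^r .$$
So the third has $s$th moment at most $2^{9T^2/2}\le e^{kD}$.

Thus $\mathbb Ee^{sU_j}\le e^{3kD}$, and Markov's inequality gives
$$\mathbb P\Big(\sum_jU_j\ge10km\Big)\le e^{3kDm-5kDm}=e^{-kd}.$$
The lemma follows from (11). □

### 4.3 The objective function and the gradient errors

From now on $n$ and $\kappa$ are large in terms of $u,\delta,\eta$, and
$$\log\kappa\le\frac{\delta^2(\log n)^2}{300\log\log n}.\tag{12}$$
Set
$$\tau=\frac{u-\sin\theta}{40},\qquad\ell=\Big\lceil\frac{30\log\kappa}{\delta\log n}\Big\rceil,\qquad\chi=\kappa^{1/\ell},\qquad\Lambda=\frac{c_0\tau^2\cos\theta}{8}\,\chi .$$
Then $\min\{\kappa,n^{\delta/60}\}\le\chi\le n^{\delta/30}$, so $\Lambda$ is large. In particular $4/\Lambda\le\tau$, $m\ge12R^3$ and
$$\kappa^{\gamma(u)-\eta}\le R^\ell\le\kappa .\tag{13}$$

Put $q=\lceil8\log_2(n\kappa)\rceil$ and $D=\lfloor n/(5mq^\ell)\rfloor$. For large $n$ we have $q\le(\log n)^3$, so (12) gives $q^\ell\le n^{\delta/3}$. Also $10m\le n^{\delta/6}$. Hence $D\ge n^{1-\delta/2}$.

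Let $K$ be the largest power of $R$ with $6R^2K\le D$. Define
$$d_i=2mDq^{\ell-i},\qquad k_i=\min\{R^{\ell-i},K\}\quad(1\le i\le\ell),\qquad d_{\ell+1}=1.$$
Then $k_\ell=1$, $\sum_id_i\le n$, and
$$n^{2-\delta}\le D^2\le6R^3KD\le Kd_\ell/4 .\tag{14}$$

We work in dimension $\sum_id_i$, with variables $x=(x^1,\dots,x^{\ell+1})$, $x^i\in\mathbb R^{d_i}$. Any remaining coordinates $x^0$ contribute $\frac12\|x^0\|^2$ to the objective. Their gradient is reported exactly, and the method can compute it without help.

**The objective function.** For $i\le\ell$, let $(M_i,H_i)$ be independent pairs (6) of order $d_i$. Put $M_{\ell+1}=H_{\ell+1}=1$. Let $J_i:\mathbb R^{d_{i+1}}\to\mathbb R^{d_i}$ be the embedding into the first coordinates. With probability $1-o(1)$ as $n\to\infty$, all $\ell$ pairs satisfy (7). On this event define
$$e_i(x)=x^i-\tau M_i^{-1}J_ix^{i+1}\quad(i\le\ell),\qquad e_{\ell+1}(x)=x^{\ell+1}-\tfrac12,$$
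$$f(x)=\frac12\sum_{i=1}^{\ell+1}w_i\,e_i(x)^TH_ie_i(x),\qquad w_i=\frac{2\chi^{\ell-i}}{c_0\tau^2}\quad(i\le\ell),\qquad w_{\ell+1}=2 .$$

Let $E$ be the block superdiagonal matrix with blocks $\tau M_i^{-1}J_i$, so that $\|E\|\le2\tau$. Then
$$A=(I-E)^T\operatorname{diag}(w_iH_i)(I-E),\qquad g(x)=(I-E)^T\rho(x),\qquad\rho(x):=(w_iH_ie_i(x))_i .\tag{15}$$
The eigenvalues of $A$ lie between $2(1-2\tau)^2\ge1$ and $(1+2\tau)^2w_1\cdot2\Lambda/\cos\theta\le\chi^\ell=\kappa$. Also $g(0)=(0,\dots,0,-1)$. So, up to an additive constant, $f$ satisfies Assumption 2.1(i).

**The gradient errors.** The following procedure answers the calls. It maintains subspaces $L_i\subset\mathbb R^{d_{i+1}}$ for $1\le i\le\ell$, all initially $\{0\}$.

**Procedure 1** (answer to a call at $x$)

Step 1. Round the entries of $x$ to the nearest multiples of $\tau(1+\|x\|)/(\kappa\sqrt n)$. Call the result $\bar x$, and set $z^1=\bar x^1$.

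Step 2. For $i=1,\dots,\ell$, do the following.

- Compute $r_i=M_iz^i-\tau J_i\bar x^{i+1}$.
- If $\|r_i\|<c_0\tau\operatorname{dist}(\bar x^{i+1},L_i)$, replace $L_i$ by $L_i+\mathbb R\bar x^{i+1}$.
- Let $z^{i+1}$ be the orthogonal projection of $\bar x^{i+1}$ onto $L_i$.

Step 3. If $L_\ell\ne\{0\}$, the procedure *ends*. This call and all later ones are answered with exact gradients.

Step 4. Otherwise put $r_{\ell+1}=z^{\ell+1}-\frac12=-\frac12$, and return $\tilde g=(w_ir_i)_{i\le\ell+1}$.

Step 5. If $\dim L_j=k_j$ for some $j$, take the largest such $j$ and reset $L_1,\dots,L_j$ to $\{0\}$.

Until it ends, the procedure is defined whether or not (7) holds, and it uses $M_i$ only through the products $M_iz^i$.

Each $L_i$ is spanned by at most $k_i$ integer vectors. Their entries are bounded in modulus by $\kappa\sqrt n/\tau+1$, so they take at most $n\kappa\le2^{q/8}$ values. Hence
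$$L_i\text{ belongs to a fixed family of at most }2^{qk_id_{i+1}/8}\text{ subspaces.}\tag{16}$$

**Lemma 4.3** *Suppose that all $\ell$ pairs satisfy (7). In every call that reaches Step 4, the answer satisfies (2), and $\|g(x)\|>1/2$.*

*Proof* The last entry of $\tilde g$ is $-1$, so $\|\tilde g\|\ge1$. Write $g=g(x)$, $\rho=\rho(\bar x)$, $\tilde\rho=(w_iM_ie_i(\bar x))_i$ and $\mu=\max\{\|g\|,\|\tilde g\|\}$.

The $i$th block of $\tilde g-\tilde\rho$ is $w_iM_i(z^i-\bar x^i)$, and it vanishes for $i=1$. Step 2 ensures that $\|z^{i+1}-\bar x^{i+1}\|\le\|r_i\|/(c_0\tau)$. The weights satisfy $w_{i+1}\|M_{i+1}\|\le c_0\tau^2w_i$. Therefore
$$\|\tilde g-\tilde\rho\|\le\tau\|\tilde g\|\le\tau\mu .$$
By (7) and (15),
$$\|\tilde\rho-\rho\|\le(\sin\theta+\tau)\|\rho\|,\qquad\|\rho-g(\bar x)\|\le2\tau\|\rho\| .$$
Since $\|x\|\le\|Ax\|\le\|g\|+1$, Step 1 gives
$$\|g(\bar x)-g\|\le\tau(1+\|x\|)/2\le2\tau\mu .$$

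The last two estimates imply $\|\rho\|\le\|g\|+6\tau\mu\le2\mu$. Adding all four, we get
$$\|\tilde g-g\|\le(\sin\theta+\tau)\|g\|+13\tau\mu .$$
In particular $\mu\le2\|g\|+13\tau\mu$, so $\mu\le3\|g\|$ because $\tau\le1/40$. Thus
$$\|\tilde g-g\|\le(\sin\theta+40\tau)\|g\|=u\|g\| .$$
Finally, $\|g\|\ge\|\tilde g\|/(1+u)>1/2$. □

### 4.4 The number of evaluations

Fix an $S$-bit method with $S\le n^{2-\delta}$. Run it against Procedure 1 for $R^\ell$ calls, or until the procedure ends if that happens earlier.

The resets of $L_i$ divide these calls into intervals, which we call *$i$-periods*. At the start of an $i$-period, $L_1=\dots=L_i=\{0\}$. An $i$-period is *complete* if $L_i$ reaches dimension $k_i$ in its last call. It is *controlled* if it starts with call $1$ or if $k_i=K$.

**Lemma 4.4** *With probability $1-o(1)$, the following holds for every $i\le\ell$ and every complete controlled $i$-period: the vectors $z^i$ used in the period span a space of dimension greater than $Rk_i$.*

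*Proof* Fix $i$, and condition on the seed $\omega$ and on all $M_j$ with $j\ne i$. A *configuration* consists of a starting time, a state of the method, and values of $L_{i+1},\dots,L_\ell$ from the families in (16).

Fix a configuration, and fix a candidate $L$ of dimension $k_i$ for the final value of $L_i$. Simulate the method and Procedure 1 from this configuration, with $L_1=\dots=L_i=\{0\}$, for one $i$-period. The simulation is deterministic and uses $M_i$ only through products. A product with a vector in the span of earlier ones follows by linearity. Stop the simulation if it would need more than $Rk_i$ linearly independent products, and add arbitrary independent products if it uses fewer. Lemma 4.2 applies to this procedure, with $V$ a basis of $J_iL$.

Suppose that the simulation completes the period with $L_i=L$. Let $v_1,\dots,v_{k_i}$ be the vectors added to $L_i$, in order, and take the basis $V=\tau J_i[v_1,\dots,v_{k_i}]$. The corresponding vectors $-r_i$ are the columns of a matrix $V-YB$. The test in Step 2 and Hadamard's inequality give
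$$\operatorname{vol}(V-YB)\le\prod_{j=1}^{k_i}c_0\tau\operatorname{dist}\big(v_j,\operatorname{span}\{v_1,\dots,v_{j-1}\}\big)=c_0^{k_i}\operatorname{vol}(V).$$
The existence of such a $B$ does not depend on the choice of basis of $J_iL$. By Lemma 4.2, it has probability at most $e^{-k_id_i}$.

We now count the cases. Since $k_j\le k_i$ for $j\ge i$, and $d_{j+1}\le d_j/q$, we have
$$\sum_{j\ge i}k_jd_{j+1}\le2k_id_i/q .$$
By (16), there are at most $2^{k_id_i/4}$ choices of $L,L_{i+1},\dots,L_\ell$.

For the period that starts with call $1$, nothing else has to be chosen. If $k_i=K$, we also choose the state and the starting time. By (14) there are at most $2^{k_id_i/4}$ states, and by (13) there are at most $\kappa\le2^{d_i/4}$ starting times. In both cases the total number of choices is at most $2^{3k_id_i/4}$.

A period of the actual run that violates the lemma coincides with one of these simulations. The probability of a violation at level $i$ is therefore at most
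$$2^{3k_id_i/4}e^{-k_id_i}\le2^{-d_i/4}.$$
The sum of these bounds over $i$ is $o(1)$. □

**Lemma 4.5** *On the event of Lemma 4.4, every complete controlled $i$-period contains more than $R^ik_i$ calls.*

*Proof* Each call uses one vector $z^1$, so the claim holds for $i=1$.

Let $i\ge2$, and consider a complete controlled $i$-period. It is a union of $(i-1)$-periods. By Step 5, all of these except possibly the last are complete. Within each of them the vectors $z^i$ lie in one subspace of dimension at most $k_{i-1}$, namely the last value of $L_{i-1}$.

By Lemma 4.4, the number of these periods exceeds the integer $\nu=Rk_i/k_{i-1}\in\{1,R\}$. So the first $\nu$ of them are complete.

They are also controlled. This is immediate if $k_{i-1}=K$. Otherwise $\nu=1$ and $k_i<K$, so the $i$-period and its first $(i-1)$-period both start with call $1$.

By induction, the $i$-period contains more than $\nu R^{i-1}k_{i-1}=R^ik_i$ calls. □

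**Theorem 4.1** *Let $u,\delta\in(0,1)$ and $\eta\in(0,\frac12)$. There are $n_0$ and $\kappa_0$ such that the following holds whenever $n\ge n_0$, $\kappa\ge\kappa_0$ and (12) is satisfied. For every randomized $S$-bit method with $S\le n^{2-\delta}$, there are a quadratic and a deterministic rule for answering calls that satisfy Assumption 2.1, and for which*
$$\mathbb P\Big(\|g(x_t)\|>\tfrac12\ \text{ for all }t\le\kappa^{\gamma(u)-\eta}\Big)\ge0.99 .$$

*Proof* Suppose that Procedure 1 ends within $R^\ell$ calls. Since $k_\ell=1$, these calls form a complete $\ell$-period that starts with call $1$. On the event of Lemma 4.4, this contradicts Lemma 4.5.

Hence, with probability $1-o(1)$ over the matrices and the seed, all pairs satisfy (7) and the first $R^\ell$ calls reach Step 4. By averaging, there is a fixed choice of matrices satisfying (7) for which the latter event has probability at least $0.99$ over the seed. Lemma 4.3 and (13) give the result. □

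**Corollary 4.1** *Fix $u,\delta\in(0,1)$ and $a>0$. Let $\kappa=n^a$ and $n^{-a}\le\varepsilon\le1/2$. Let $\mathcal T(S)$ be the least number of evaluations within which some $S$-bit method reaches accuracy $\varepsilon$ with probability at least $1/2$ whenever Assumption 2.1 holds. Then, as $n\to\infty$,*
$$\mathcal T(S)=\kappa^{\gamma(u)+o(1)}\qquad\text{for }\ n\log^3n\le S\le n^{2-\delta},$$
*whereas $\mathcal T(S)=O(n\log n)$ for $S\ge Cn^2\log n$, with $C=C(u,a)$.*

*Proof* Apply Theorems 4.1 and 3.1 with $\eta$ and $1/\beta-\gamma(u)$ arbitrarily small, and apply Theorem 3.2. □

**Remark 2** If $\kappa\le n^{\delta/30}$, then $\ell=1$ and the proof does not use the bound on $S$. So $\gamma(u)$ is also the exponent for methods with unlimited memory in very high dimension. Corollary 4.1 says that a limited memory method faces this same exponent even when $\kappa^{\gamma(u)}$ is far larger than $n$.

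**Remark 3** Theorem 4.1 also applies to methods that know $b$, receive products $Av$ with relative error at most $u$, and output an approximate solution. An evaluation at a sufficiently large multiple of $v$, with error level $u'<u$, supplies such a product. One more call evaluates the gradient at the output. It remains to take $u'$ close to $u$ and use the continuity of $\gamma$.

## 5 Conclusions

For strictly convex quadratics with polynomially bounded condition number and adversarial gradient errors of fixed relative size $u$, the optimal complexity of limited memory methods is $\kappa^{\gamma(u)+o(1)}$. This rate is attained with a polylogarithmic number of vectors. No use of $n^{2-\delta}$ bits improves the exponent, whether by restoring orthogonality, by subspace minimization or by quasi-Newton updates. With $O(n^2\log n)$ bits, a nearly linear number of evaluations is enough.

These are asymptotic worst-case statements, and the thresholds $n_0$ and $\kappa_0$ grow as $u$ decreases. The errors are chosen adaptively and are not those of a particular floating-point arithmetic. The results therefore do not conflict with the practical gains reported in [1, 4], and we report no numerical experiments. We leave open whether (12) can be relaxed to $\log\kappa\le n^{o(1)}$, and how the complexity changes between $n^{2-\delta}$ and $n^2\log n$ bits.

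## References

1. Liu, Z.X., Dai, Y.H., Liu, H.W.: A limited memory subspace minimization conjugate gradient algorithm for unconstrained optimization. Manuscript
2. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Stand. **49**(6), 409–436 (1952)
3. Greenbaum, A.: Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. Linear Algebra Appl. **113**, 7–63 (1989)
4. Hager, W.W., Zhang, H.: The limited memory conjugate gradient method. SIAM J. Optim. **23**(4), 2150–2168 (2013)
5. Liu, D.C., Nocedal, J.: On the limited memory BFGS method for large scale optimization. Math. Program. **45**, 503–528 (1989)
6. Yuan, Y.X., Stoer, J.: A subspace study on conjugate gradient algorithms. Z. Angew. Math. Mech. **75**(1), 69–77 (1995)
7. Polyak, B.T.: Introduction to Optimization. Optimization Software, New York (1987)
8. de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett. **11**, 1185–1199 (2017)
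9. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**(1), 57–95 (2016)
10. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
11. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. COLT (2020)
12. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
13. Chen, C., Epperly, E.N.W., Mahoney, M.W., Meyer, R.A., Urschel, J.: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)
14. Woodworth, B., Srebro, N.: Open problem: the oracle complexity of convex optimization with limited memory. COLT (2019)
15. Marsden, A., Sharan, V., Sidford, A., Valiant, G.: Efficient convex optimization requires superlinear memory. COLT (2022)
16. Menart, M., Nikolov, A., Shamir, O.: Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827 (2026)
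17. Blanchard, M.: Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720 (2024)
18. Yu, J., Blanchard, M.: Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320 (2026)
19. Liu, Y., Nguyen, H.-A., Yang, J.: Numerical linear algebra in linear space. arXiv:2507.02433 (2025)
20. Driscoll, T.A., Toh, K.-C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Rev. **40**(3), 547–578 (1998)
21. Lucas, J., Sun, S., Zemel, R., Grosse, R.: Aggregated momentum: stability through passive damping. ICLR (2019)
22. Oustaloup, A., Levron, F., Mathieu, B., Nanot, F.M.: Frequency-band complex noninteger differentiator: characterization and synthesis. IEEE Trans. Circuits Syst. I **47**(1), 25–39 (2000)
23. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer (1985)
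24. Broyden, C.G.: A class of methods for solving nonlinear simultaneous equations. Math. Comp. **19**, 577–593 (1965)
25. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland (2001)
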